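# When Must a Contextual Bandit Pay for Every Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the factor $\ln N$ in the regret of i.i.d. contextual bandits with $N$ policies can be replaced by the VC dimension, as it can in supervised learning. It cannot, even with two actions. For every $d\ge2$, the worst-case regret over classes of VC dimension $d$ is $\Theta(\sqrt{dT\ln(T/d)})$, and for $d\ge10$ linear classifiers attain it. We also identify a quantity that does reduce the cost of $N$ policies, the *width* $B$ of the class. The optimal worst-case regret is $\Theta\big(\sqrt{T\ln N/\ln(2+B^{-2}\ln N)}\big)$. The algorithm achieving it leaves the convex hull of the policies. On some classes it improves by a factor $\sqrt{\ln N}$ on every algorithm that plays smoothed mixtures of policies.

## 1 INTRODUCTION

A two-action contextual bandit proceeds in rounds of three steps:

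1. A context $x$ is drawn and shown to the learner.
2. The learner takes the default action $0$ or the alternative action $1$.
3. The learner receives the reward of that action and does not see the other one.

The learner competes for $T$ rounds with a class $\Pi$ of policies. A policy might specify which patients receive a new treatment, or which users see a new design.

With only two actions, the missing feedback looks inexpensive, since a coin flip gives an unbiased estimate of the difference between the rewards. Accordingly, Dudík et al. (2011) obtain regret of order $\sqrt{T\ln (NT)}$ against $N$ policies, close to the supervised rate. They find a mixture of good policies under which every good policy can be evaluated with constant variance, and then take a union bound over $\Pi$.

In supervised learning that union bound is wasteful. Chaining replaces $\ln N$ by the VC dimension $d$ and gives regret $O(\sqrt{dT})$ (Talagrand, 1994; Haussler, 1995). Our question is whether the union bound is also wasteful under bandit feedback, and what decides this.

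### 1.1 PREVIOUS WORK AND MOTIVATION

For two actions, EXP4 (Auer et al., 2002) has expected regret $O(\sqrt{T\ln N})$. Dudík et al. (2011) and Agarwal et al. (2014) give oracle-efficient counterparts. For VC classes, Beygelzimer et al. (2011) discretize the class and obtain $O(\sqrt{dT\ln(T/d)})$. Dudík et al. remark that their analysis also extends to VC classes.

The standard lower bounds (Agarwal et al., 2012; Seldin and Lugosi, 2016) place independent problems on a shattered set. With two actions they give $\Omega(\sqrt{dT})$, which holds under full feedback as well. We know of no published lower bound that exceeds it. The sharper bounds of Li et al. (2019) for linear rewards and of Chase et al. (2025) for expert advice concern adversarial models.

In some settings, sequential sampling is known to remove the logarithm of the number of alternatives. Examples are multi-armed bandits (Audibert and Bubeck, 2009) and the search for sparse signals (Malloy and Nowak, 2014). A lower bound for policies must therefore defeat sequential search, and an optimal algorithm must use it when it works.

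Our algorithm combines two existing ideas. The first is Wald's (1945) sequential test, biased toward a default action in the spirit of Lattimore (2015). The second is a multiplicative update with a large multiplier, as in Winnow (Littlestone, 1988) and online list learning (Moran et al., 2023).

### 1.2 WHAT WE PROVE

The *region* of a policy is the set of contexts on which it plays action $1$. The *width* of a class under the context distribution $D_X$ is the largest value of $\sum_{x\in S}\sqrt{D_X(x)}$ over its regions $S$. Section 3 presents the algorithm StakeAndOpen and proves the following.

**Theorem 4.** *If $\Pi$ has at most $N$ policies and width at most $B$, its minimax regret is*
$$O\left(\sqrt{\frac{T\ln N}{\ln(2+B^{-2}\ln N)}}\right).$$

Section 4 proves a general lower bound, and Section 5 draws three conclusions from it.

**Theorem 8.** *For all sufficiently large $N$, all $B\ge2N^{-1/4}$ and all $T\ge N^4$, Theorem 4 is tight up to an absolute constant.*

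**Theorem 9.** *Let $T/d$ exceed a sufficiently large absolute constant. For every $d\ge2$, the worst-case minimax regret over classes of VC dimension at most $d$ is $\Theta(\sqrt{dT\ln(T/d)})$. For $d\ge10$, linear classifiers in $\mathbb R^d$ have this regret under a worst-case context distribution.*

So the price of bandit feedback is unbounded even with two actions. The three regimes of Theorem 4 all occur in one family.

**Theorem 10.** *Fix $n$. Let contexts be uniform on $\mathbb F_q^n$, and let the regions be the affine hyperplanes. The supremum over primes $q$ of the minimax regret is*
$$\Theta(\sqrt T)\ \text{ if } n=1,\qquad \Theta\left(\sqrt{\tfrac{T\ln T}{\ln\ln T}}\right)\ \text{ if } n=2,\qquad \Theta(\sqrt{T\ln T})\ \text{ if } n\ge3 .$$

A *mixture learner* chooses, before seeing each context, a distribution over $\Pi$ and the two constant policies, and acts according to it. EXP4 is a mixture learner, as are the algorithms of Dudík et al. (2011) and Agarwal et al. (2014). Section 6 shows that no such learner achieves Theorem 4.

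**Theorem 11.** *For infinitely many $N$ there is a class of $N$ policies, with uniform contexts, such that for all $T\ge N^4$ the minimax regret is $O(\sqrt T)$, while every mixture learner has worst-case regret $\Omega(\sqrt{T\ln N})$.*

These results are statistical. Like the PolicyElimination algorithm of Dudík et al., StakeAndOpen knows $D_X$ and enumerates $\Pi$. The worst-case rate for VC dimension one is left open.

## 2 SETTING AND DEFINITIONS

### 2.1 THE SETTING

Pairs $(x_t,\vec r_t)\in X\times[0,1]^2$ are drawn independently from a distribution $D$. The learner knows $\Pi$, $T$ and the marginal $D_X$. The law of the rewards given the context is arbitrary and unknown.

When $\Pi$ is finite, contexts on which all policies agree can be merged. We then take $X$ to be finite, with $D_X(x)>0$ for all $x$, and assume $N\ge2$.

### 2.2 GAINS AND WIDTH

Write
$$g_x\doteq\mathbb E[r(1)-r(0)\mid x],\qquad \nu_x\doteq D_X(x)\,g_x^+,\qquad c_x\doteq\sqrt{D_X(x)},$$
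where $g^+=\max\{g,0\}$. A *pull* is a play of action $1$. The *gain* of a learner or policy is its expected reward in excess of always playing $0$. A pull at $x$ gains $g_x$, so a policy with region $S$ gains at most $\sum_{x\in S}\nu_x$ per round.

**Definition 1.** The width of $\Pi$ is $\max_S\sum_{x\in S}c_x$, where $S$ ranges over the regions of $\Pi$.

Running a separate two-armed bandit at every context of one region costs $O(B\sqrt T)$. Small width therefore means that the learner can afford to do this on many regions at once.

### 2.3 REGRET

The regret of a learner is
$$T\sup_{\pi\in\Pi}\mathbb E[r(\pi(x))]-\mathbb E\sum_{t=1}^T r_t(a_t).$$
The *minimax regret* of $(\Pi,D_X)$ is the infimum over learners of the supremum over $D$ with marginal $D_X$. Learners may take actions that no policy recommends. The standard results we use are stated in Appendix B.

## 3 THE STAKE-AND-OPEN ALGORITHM

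The basic step is a test at a single context. For integers $b\ge0$ and $h\ge1$, $\mathrm{Test}(b,h)$ maintains a walk started at $0$. While the walk is strictly between $-b$ and $h$, each visit to the context is handled as follows: play a uniformly random action $a$, draw $\tilde r\sim\mathrm{Bernoulli}(r(a))$, and move by $(2a-1)(2\tilde r-1)$. These steps are $\pm1$ with mean $g_x$. Once the walk is at $-b$, the test always plays $0$. Once it is at $h$, the test always plays $1$.

> **Algorithm 1** StakeAndOpen$(\Pi,D_X,T,M)$, where $M\ge e^5$
>
> Epochs end at the times $\lfloor T/2^i\rfloor$, for $i=\lfloor\log_2T\rfloor,\dots,1,0$. Initially all contexts are *closed*.
>
> For each epoch, of length $n$, define $R\doteq\sqrt{n\ln N/\ln M}$ and $\theta\doteq4MR\ln M/\sqrt n$, and do:
>
> 1. For each $x$, independently draw a stake $b_x\sim\mathrm{Poisson}(RD_X(x))$, and let $h_x=\lceil c_x\sqrt n\rceil$.
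> 2. During the epoch, run a fresh $\mathrm{Test}(b_x,h_x)$ at each closed $x$, and a fresh $\mathrm{Test}(b_x+h_x,h_x)$ at each open $x$.
> 3. Let $Y_x=1$ if the walk at $x$ reached $h_x$ without visiting $-b_x$, and $Y_x=0$ otherwise.
> 4. Give every region weight $1$. Call $x$ *light* if $\theta c_x\le1$. For each light $x$, in a fixed order:
>    - let $W_x$ be the fraction of the total weight held by regions containing $x$, and let $u_x=\min\{1,MW_x\}$;
>    - multiply the weights of those regions by $e^{-\theta c_x}M^{Y_x\mathbb I(u_x<1)}$.
> 5. Set $u_x=0$ for contexts that are not light. In the next epoch, $x$ is open with probability $u_x$ and closed otherwise.

The stakes total $R$ in expectation, which limits what closed contexts can lose. The test at $x$ succeeds with probability roughly $\min\{1,R\nu_x\}$. The successes are thus a sample of the places where action $1$ is better. Step 4 generalizes from this sample, opening about $M$ regions' worth of contexts. Each success it fails to anticipate multiplies the weights of the responsible regions by $M$, which is why $\ln N$ is divided by $\ln M$.

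### ALGORITHM ANALYSIS

We first analyze one test, then Step 4, and then a whole epoch.

**Lemma 1.** *Run $\mathrm{Test}(b,h)$ at $x$ for $n$ rounds, where $m=nD_X(x)$ and $h=\lceil\sqrt m\rceil$. Let $g=g_x$ and $\rho=(1-g)/(1+g)$, and let $V$ be the number of visits to $x$.*

1. *Given $V$, the walk reaches $h$ with probability at most $b(2g^++1/h)$.*
2. *Given $V\ge m/2$, if $g\ge8/\sqrt m$, it does so with probability at least $(1-\rho^b)/2$.*
3. *If $g\le0$, the gain at $x$ is at least $-2b$.*
4. *If $g>0$, the gain at $x$ is nonnegative and at least $mg(1-\rho^b)-\sqrt m$.*

*Proof.* Draw the steps in advance as an infinite sequence independent of $V$. By the gambler's ruin formula, this walk reaches $h$ before $-b$ with probability
$$P=\frac{1+\rho+\dots+\rho^{b-1}}{1+\rho+\dots+\rho^{b+h-1}},$$
with $P=0$ if $g=-1$.

If $g>0$, then $\rho^h\le1/(1+h(1-\rho))$ gives
$$P\le\frac{b(1-\rho)}{1-\rho^h}\le b(1-\rho+1/h)\le b(2g+1/h).$$
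If $g\le0$, then $\rho^i\ge1+2i|g|$ gives
$$P\le \frac b{\rho+\dots+\rho^h}\le\frac b{h+|g|h^2}.$$
This proves part 1.

For part 2, let $Z_i$ be the unstopped walk. It avoids $-b$ for $V$ steps with probability at least $1-\rho^b$. Since $Vg\ge4\sqrt m\ge2h$, Chebyshev's inequality gives $\Pr[Z_V<h]\le4/(Vg^2)\le1/8$. Avoiding $-b$ and having $Z_V\ge h$ are increasing events in the steps, so Harris's inequality proves the claim.

For part 3, each step of the walk loses $|g|/2$. By Wald's identity, these losses total at most $b/2$. Reaching $h$ loses at most a further $m|g|P\le b$.

For part 4, the gain is nonnegative, which suffices if $m<1$. Otherwise, compare with pulling on every visit, which gains $mg$. The steps of the walk forfeit at most $h/2\le\sqrt m$ by Wald's identity, and reaching $-b$ forfeits at most $mg\rho^b$. ∎

**Lemma 2.** *For every region $S$ and all values of the $Y_x$,*
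$$(\ln M-1)\sum_{\text{light }x\in S}(1-u_x)Y_x\le\ln N+\theta B+\sum_{x\notin S}u_xY_x-\frac\theta{2M}\sum_xu_xc_x .$$

*Proof.* For light $x$, let $F_x=Y_x\mathbb I(u_x<1)$. Processing $x$ multiplies the total weight by at most
$$1-W_x(1-e^{-\theta c_x})+MW_xF_x\le\exp\Big(u_xF_x-\frac{\theta}{2M}u_xc_x\Big).$$
Here we used $1-e^{-z}\ge z/2$ on $[0,1]$, $W_x\ge u_x/M$, and $MW_xF_x=u_xF_x$.

The initial total weight is at most $N$. The final weight of $S$ is at least $\exp(\ln M\sum_{\text{light }x\in S}F_x-\theta B)$, and it is at most the final total weight. Take logarithms, and for $x\in S$ use $u_xF_x\le F_x$ and $F_x\ge(1-u_x)Y_x$. ∎

**Lemma 3.** *In the epoch following one of length $n$, the regret per round is*
$$O\Big(\big(\sqrt{\ln N/\ln M}+BM\ln M\big)/\sqrt n\Big).$$

*Proof.* Let $S$ be the best region. Unprimed quantities refer to the earlier epoch and primed ones to the later epoch. Then $n'\ge n$, $R'\ge R$ and $R'/n'\le R/n$.

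Fix $x$ and let $m'=n'D_X(x)$. If $x$ is open, its gain is at least
$$n'\nu_x-2R'D_X(x)-4\sqrt{m'}.$$
For $m'<1$, this holds because any play gains at least $n'\nu_x-m'$. For $m'\ge1$, it follows from parts 3 and 4 of Lemma 1, using $h'\le2\sqrt{m'}$ and, for $g>0$, $m'g\rho^{h'}\le m'ge^{-2gh'}\le\sqrt{m'}$.

If $x$ is closed, its gain is at least $-2R'D_X(x)$. It is also at least
$$n'\nu_x(1-e^{-R'\nu_x})-2R'D_X(x)-\sqrt{m'},$$
because a Poisson stake satisfies $\mathbb E\rho^{b'}=e^{-R'D_X(x)(1-\rho)}\le e^{-R'\nu_x}$ when $g>0$. Using the first bound outside $S$ and the second inside $S$, the regret per round is at most
$$\frac{2R}n+\frac B{\sqrt n}+\mathbb E\Big[\frac4{\sqrt n}\sum_xu_xc_x-\sum_{x\notin S}u_x\nu_x+\sum_{x\in S}(1-u_x)\nu_xe^{-R\nu_x}\Big].\tag{1}$$

Now condition on the history before the earlier epoch and on that epoch's visit counts $V_x$. The $Y_x$ are then independent, and their laws do not depend on which contexts were open. Since $u_x$ depends only on contexts preceding $x$, it is conditionally independent of $Y_x$.

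Let $y_x$ be the conditional mean of $Y_x$, and let $m=nD_X(x)$. Parts 1 and 2 of Lemma 1 give
$$y_x\le2R\nu_x+\frac{Rc_x}{\sqrt n},\qquad \nu_xe^{-R\nu_x}\le\frac{2y_x}R+\frac{8c_x}{\sqrt n}+\nu_x\,\mathbb I(m\ge64,\ V_x<m/2).\tag{2}$$
For the second bound, note that $\nu_x\le8c_x/\sqrt n$ if $g_x<8/\sqrt m$. Otherwise $m\ge64$, and $V_x\ge m/2$ implies $2y_x\ge1-e^{-R\nu_x}\ge R\nu_xe^{-R\nu_x}$.

By Chebyshev's inequality, the indicator term in (2) has mean at most $4/n\le c_x/\sqrt n$ when $m\ge64$. At most $\theta B$ contexts of $S$ are not light, and each has $\nu_xe^{-R\nu_x}\le1/R$. So the last sum in (1) has mean at most
$$\frac{\theta B}R+\frac{9B}{\sqrt n}+\frac2R\,\mathbb E\sum_{\text{light }x\in S}(1-u_x)Y_x .$$
By Lemma 2, the first bound in (2) and the value of $\theta$, the final term here is at most
$$\frac2{\ln M-1}\,\mathbb E\Big[\frac{\ln N+\theta B}R+2\sum_{x\notin S}u_x\nu_x-\frac{2\ln M-1}{\sqrt n}\sum_xu_xc_x\Big].$$
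Since $\ln M\ge5$, both sums have nonpositive coefficients after substitution in (1). What remains is at most
$$\frac{2R}n+\frac{10B}{\sqrt n}+\frac{2\theta B}R+\frac{2\ln N}{R(\ln M-1)} .\qquad∎$$

The first epoch has length one and regret at most $B+2\sqrt{\ln N/\ln M}$. Consecutive epoch lengths differ by a factor of at most three, and their square roots sum to $O(\sqrt T)$. The total regret is therefore
$$O\big(\sqrt{T\ln N/\ln M}+BM\ln M\sqrt T\big).$$

Let $z=B^{-2}\ln N$. If $z\ge e^{40}$, take $M=z^{1/8}$, so that the first term dominates. Otherwise $\ln(2+z)=O(1)$, and EXP4 suffices. We have proved the following.

**Theorem 4.** *If $\Pi$ has at most $N$ policies and width at most $B$, its minimax regret is $O\big(\sqrt{T\ln N/\ln(2+B^{-2}\ln N)}\big)$.*

## 4 HIDING A POLICY AMONG DECOYS

All our lower bounds use uniform contexts and families of the following kind.

**Definition 2.** A list of $N$ regions in $X$, with repetitions allowed, is *$k$-spread* if:

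1. every region has the same mass $\alpha$;
2. every context lies in at most $k$ regions;
3. any two distinct contexts lie together in at most two regions;
4. $k/(2N)\le\alpha\le1/k$ and $|X|\le k^{20}$.

Its width is $B=\alpha\sqrt{|X|}$. Throughout this section, $k$ exceeds a large absolute constant and $T\ge k|X|^2$.

### 4.1 THE HARD DISTRIBUTION

Fix $\varphi\in(0,1/2]$, and set
$$\lambda\doteq\frac{10^{-9}\ln k}{1+\ln(1/\varphi)},\qquad\Delta\doteq\frac1\alpha\sqrt{\frac\lambda T}\le\frac16 .$$
Each context has a hidden sign $\sigma_x$. Action $0$ pays $1/2$, and action $1$ pays $\mathrm{Bernoulli}(1/2+\sigma_x\Delta)$.

Under the *null* law $P_0$, the signs are independent and positive with probability $\varphi$. Under $P_S$, this probability is raised to $3/4$ on $S$. The hard distribution picks a region $S$ uniformly from the list and uses $P_S$. Positive contexts outside $S$ are *decoys*. They ensure that one context supplies at most $\ln(1/\varphi)$ nats of evidence for $S$, however often it is tested.

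The planted policy gains $\alpha T\Delta/2=\sqrt{\lambda T}/2$ in total. Let $Q_{\rm in}$ and $Q_{\rm out}$ count the learner's pulls inside and outside $S$. Let $p_x$ be the posterior probability, under $P_0$, that $\sigma_x=+1$.

We will use the function $\psi(z)=z-1-\ln z\ge0$. We will also use the fact that two Bernoulli laws with means in $[1/2-\Delta,1/2+\Delta]$ have KL divergence at most $20\Delta^2$.

For use in Section 5, we allow each round to be *idle*, independently and with a fixed probability. Idle rounds reveal nothing about the instance and contribute no gain. In that case, $T$ denotes the expected number of rounds that are not idle.

### 4.2 REGRET ANALYSIS

The main step shows that the learner cannot concentrate its pulls on $S$.

**Lemma 5.** *Under the hard distribution, every learner satisfies $\mathbb EQ_{\rm in}\le\alpha T/4+\mathbb EQ_{\rm out}/4$.*

*Proof.* Suppose the inequality fails.

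*Truncation.* The number of visits to $S$ has mean $\alpha T$ and second moment at most $2(\alpha T)^2$. It bounds $Q_{\rm in}$, so $\mathbb E[Q_{\rm in}+Q_{\rm out}]\le5\alpha T$. Since $\mathbb EQ_{\rm in}>\alpha T/4$, the Cauchy–Schwarz inequality gives $\Pr[Q_{\rm in}\ge\alpha T/8]\ge1/128$.

Forbid the learner to make more than $Q\doteq1280\alpha T$ pulls. By Markov's inequality, the modified learner still has
$$\Pr[Q_{\rm in}\ge\alpha T/8]\ge1/256.\tag{3}$$
We work with this learner from now on. Note that $\alpha\Delta^2Q=1280\lambda$.

*Change of measure.* At any time, the likelihood ratio of the transcript under $P_S$ against $P_0$ is
$$L_S=\prod_{x\in S}\ell_x,\qquad\ell_x=\frac34\cdot\frac{p_x}\varphi+\frac14\cdot\frac{1-p_x}{1-\varphi}\in\Big[\frac14,\frac1\varphi\Big].$$
A pull at $x$ changes only $\ell_x$. It multiplies $\ell_x$ by a ratio of predictive probabilities, which is at most $2$ and has conditional mean one under $P_0$. So every product of distinct $\ell_x$ is a $P_0$-martingale.

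Stop $L_S$ when it first reaches $\sqrt k$, and let $\tilde L_S$ be its final value. Consider the event that $L_S$ is stopped or $Q_{\rm in}\ge\alpha T/8$. This event is determined by the stopped transcript, so it has the same probability under $P_S$ as under the law with density $\tilde L_S$. Averaged over $S$, that probability is at least $1/256$ by (3).

Under $P_0$, the average over $S$ of $Q_{\rm in}$ is at most $kQ/N\le2\alpha Q$. By Ville's and Markov's inequalities, the event has average null probability at most $k^{-1/2}+20480\alpha\le2k^{-1/2}$. Data processing therefore gives
$$\mathcal K\doteq\frac1N\sum_S\mathbb E_0[\tilde L_S\ln\tilde L_S]\ge\frac1{256}\ln\frac{\sqrt k}2-\ln2.\tag{4}$$

*No context is singled out by the others.* If round $t$ is a pull, let $\kappa_t$ be the conditional null mean of $\xi\ln\xi$, where $\xi$ is the factor multiplying $\ell_{x_t}$. Otherwise let $\kappa_t=0$. Then $0\le\kappa_t\le20\Delta^2$, and
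$$\mathcal K=\frac1N\,\mathbb E_0\sum_t\kappa_t\sum_{S\ni x_t,\ S\text{ not stopped}}L_S,\tag{5}$$
with each $L_S$ evaluated just before round $t$.

Fix $x$. For the regions $S\ni x$, consider the martingales $L_S/\ell_x$, each stopped together with $L_S$. There are at most $k$ of them. They start at one and lie in $[0,8\sqrt k]$. By condition 3 of Definition 2, at most two change in any round.

By Lemma 12 (Appendix A), their sum stays below $4k$ except with probability $e^{-\sqrt k/32}$. Hence, outside an event of probability at most $k^{20}e^{-\sqrt k/32}$, the inner sum in (5) is at most $4k\ell_{x_t}$ in every round. On that event, it is still at most $k^{3/2}$. Using $k/N\le2\alpha$ and $\sum_t\kappa_t\le20\Delta^2Q$, we get, for large $k$,
$$\mathcal K\le8\alpha\,\mathbb E_0\sum_t\ell_{x_t}\kappa_t+1=8\alpha\sum_x\mathbb E_0[\ell_x\ln\ell_x]+1,\tag{6}$$
where the last expression uses the final values of the $\ell_x$.

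*Evidence from a single context is limited.* For $0<z\le1/\varphi$,
$$z\ln z-z+1\le(1+\ln(1/\varphi))\,\psi(z).$$
Both sides vanish at $z=1$, and the inequality follows by comparing derivatives. For $z\ge1$, use $\ln z\le(1+\ln z)(1-1/z)$. For $z\le1$, use $\ln(1/z)\le1/z-1$.

Since $\mathbb E_0\ell_x=1$, it follows that
$$\sum_x\mathbb E_0[\ell_x\ln\ell_x]\le(1+\ln(1/\varphi))\sum_x\mathbb E_0[-\ln\ell_x]\le(1+\ln(1/\varphi))\,20\Delta^2Q .$$
The last step holds because each pull contributes one Bernoulli divergence. Substituting in (6) gives $\mathcal K\le204800\cdot10^{-9}\ln k+1$. For large $k$, this contradicts (4). ∎

The decoys together are worth much more than $S$ when $\varphi\gg\alpha$, and the learner is free to exploit them. The next lemma shows that, when they are rare enough, finding them costs more than they pay.

**Lemma 6.** *If $\varphi\lambda/B^2\le10^{-3}$, the learner's gain outside $S$ is at most $-\Delta\,\mathbb EQ_{\rm out}/4$.*

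*Proof.* Fix $S$ and $x\notin S$, and let $Q_x$ count the pulls at $x$. Under $P_S$, the posterior probability that $\sigma_x=+1$ is $p_x$, so a pull gains $\Delta(2p_x-1)$.

Let $E$ be the event that $p_x$ ever reaches $1/4$. Until it does, each pull gains at most $-\Delta/2$. Afterwards, at most $T/|X|$ visits remain in expectation. So the gain at $x$ is at most
$$-\frac\Delta2\,\mathbb EQ_x+\frac{3\Delta}2\cdot\frac T{|X|}\Pr[E].\tag{7}$$

Let $Z$ be the final value of the martingale $p_x/\varphi$, stopped when $E$ occurs. Then
$$\mathbb E\psi(Z)=\mathbb E[-\ln Z]\le20\Delta^2\,\mathbb EQ_x .$$
If $\varphi\le1/32$, then on $E$ we have $Z\ge1/(4\varphi)\ge8$, and hence $\psi(Z)\ge Z/2\ge1/(8\varphi)$. So $\Pr[E]\le160\varphi\Delta^2\,\mathbb EQ_x$. Since $T\Delta^2/|X|=\lambda/B^2$, the second term of (7) is at most $0.24\,\Delta\,\mathbb EQ_x$. Summing over $x$ proves the claim for $\varphi\le1/32$. We take this as an additional hypothesis of the lemma; it holds in the only application below. ∎

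Now take $\varphi=10^{-3}/(2+B^{-2}\ln k)$. Then $\varphi\le1/32$, and $\lambda\le\ln k$ gives $\varphi\lambda/B^2\le10^{-3}$. By Lemmas 5 and 6, the learner trails the planted policy by at least
$$\Delta\Big(\frac{\alpha T}2-\mathbb EQ_{\rm in}+\frac{\mathbb EQ_{\rm out}}4\Big)\ge\frac{\alpha T\Delta}4=\frac{\sqrt{\lambda T}}4.\tag{8}$$
This gives the following theorem.

**Theorem 7.** *Suppose that $\Pi$ contains a $k$-spread family of width $B$, where $k$ is sufficiently large and $T\ge k|X|^2$. Under the hard distribution, every learner trails the planted policy by*
$$\Omega\left(\sqrt{\frac{T\ln k}{\ln(2+B^{-2}\ln k)}}\right).$$
*In particular, this is a lower bound on the minimax regret.*

## 5 OPTIMAL RATES

Let $q$ be prime. Take a nonempty $U\subseteq\mathbb F_q^2$ and a set $\Gamma\subseteq\mathbb F_q$ of size $k\ge q^{1/6}$. On $X=U\times\mathbb F_q$, define
$$S_{\beta,\gamma}=\{(x_1,x_2,x_3):x_3=\gamma x_1+\gamma^2x_2+\beta\},\qquad\beta\in\mathbb F_q,\ \gamma\in\Gamma.\tag{9}$$

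These $kq$ regions have mass $1/q$, and their width satisfies $B^2=|U|/q$. Each context lies in exactly one region for each $\gamma$. For two distinct contexts, subtracting their equations gives a nonzero polynomial in $\gamma$ of degree at most two, so they share at most two regions. The family is therefore $k$-spread, and Theorem 7 applies whenever $q$ is large and $T\ge q^7$.

### 5.1 WIDTH

**Theorem 8.** *For all sufficiently large $N$, all $B\ge2N^{-1/4}$ and all $T\ge N^4$, Theorem 4 is tight up to an absolute constant.*

*Proof.* Choose a prime $q\in[\sqrt N/2,\sqrt N]$, let $\Gamma=\mathbb F_q$, and take $|U|=\min\{q^2,\lfloor qB^2\rfloor\}$. The squared width lies between $\min\{q,B^2/2\}$ and $B^2$. Apply Theorem 7. ∎

### 5.2 VC CLASSES AND LINEAR CLASSIFIERS

**Theorem 9.** *Let $T/d$ exceed a sufficiently large absolute constant. For every $d\ge2$, the worst-case minimax regret over classes of VC dimension at most $d$ is $\Theta(\sqrt{dT\ln(T/d)})$. For $d\ge10$, linear classifiers in $\mathbb R^d$ have this regret under a worst-case context distribution.*

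*Proof.* The upper bound is known (Beygelzimer et al., 2011). With $D_X$ given, it follows by running EXP4 on a Haussler cover of radius $\sqrt{d/T}$.

*A family of VC dimension two.* In (9), take $\Gamma=\{1,\dots,k\}$ with $k=\lceil q^{1/6}\rceil$. Say that two distinct points of $\mathbb F_q^2$ have *direction* $s$ if their difference $(\delta_1,\delta_2)$ satisfies $\delta_1+s\delta_2=0$. Call a triple *bad* if its three pairs have three distinct directions, all in $\Gamma+\Gamma$.

There are at most $8k^3q^3$ bad triples. Indeed, after choosing the three directions, one point, and a second point on the appropriate line, the third point is determined.

Keep each point independently with probability $\varepsilon=1/(4k^{3/2}q^{1/2})$, and then delete one point from each surviving bad triple. In expectation, at least
$$\varepsilon q^2-8k^3q^3\varepsilon^3=\varepsilon q^2/2$$
points remain. So there is a set $U$ of size $\Omega(q^{5/4})$ with no bad triple. For this set, $B^2=\Omega(q^{1/4})$.

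Suppose that three contexts are shattered. One region, with parameter $\gamma$, contains all three, so their projections to $U$ are distinct. Three other regions, with parameters $\gamma_{12},\gamma_{13},\gamma_{23}$, contain exactly the indicated pairs. Any two of these four regions share a context, so the four parameters are distinct.

Subtracting the equations for pair $ij$ shows that its projection has direction $\gamma+\gamma_{ij}$. The projections thus form a bad triple, a contradiction. So the VC dimension is at most two.

*Products.* Take $J=\lfloor d/2\rfloor$ disjoint, equally likely copies of this context space, and let a policy choose one region in each copy. The VC dimension is at most $2J\le d$.

Draw an independent hard instance in each copy, with a prime $q$ between $\frac12(T/J)^{1/7}$ and $(T/J)^{1/7}$. From the viewpoint of one copy, rounds in the others are idle, since the learner could simulate them itself. As $B^2\ge\ln k$, Theorem 7 gives a shortfall of $\Omega(\sqrt{(T/J)\ln(T/J)})$ in each copy. The combination of the planted regions is a policy, so these shortfalls add.

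*Linear classifiers.* Use equation (9) over the integers, with
$$x_1\in[k^3],\quad x_2\in[k^2],\quad x_3\in[4k^4],\quad\gamma\in[k],\quad\beta\in[2k^4],$$
where $[j]=\{1,\dots,j\}$. There are $2k^5$ regions, each containing $k^5$ of the $4k^9$ contexts. The same polynomial argument shows that this family is $k$-spread, with $B^2=k/4$.

A context belongs to $S_{\beta,\gamma}$ exactly when
$$\tfrac12-(x_3-\gamma x_1-\gamma^2x_2-\beta)^2>0 .$$
This is a homogeneous linear inequality in the ten monomials of degree at most two. Embed $J=\lfloor d/10\rfloor$ copies in disjoint blocks of ten coordinates. Every choice of one region per copy is then a linear classifier in $\mathbb R^d$. Take $k=\lfloor(T/(16J))^{1/19}\rfloor$ and repeat the product argument. ∎

### 5.3 POINTS, LINES AND PLANES

**Theorem 10.** *For affine hyperplanes in $\mathbb F_q^n$ with uniform contexts and $n$ fixed, the supremum over primes $q$ of the minimax regret is $\Theta(\sqrt T)$ if $n=1$, is $\Theta(\sqrt{T\ln T/\ln\ln T})$ if $n=2$, and is $\Theta(\sqrt{T\ln T})$ if $n\ge3$.*

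*Proof.* Every region has mass $1/q$. If $q\ge\sqrt T$, always playing $0$ has regret at most $\sqrt T$. Otherwise, apply Theorem 4 with $N=2q^n$ and $B^2=q^{n-2}$. This gives the three upper bounds.

For the lower bounds, use (9) with $\Gamma=\mathbb F_q$ and a prime $q\in[T^{1/7}/2,T^{1/7}]$. For $n=1,2,3$, take $U=\{(0,0)\}$, $U=\mathbb F_q\times\{0\}$ and $U=\mathbb F_q^2$, respectively. The regions are then points, lines and planes, with $B^2=1/q$, $1$ and $q$. Theorem 7 gives the stated rates. For $n>3$, use hyperplanes and rewards that ignore the extra coordinates. ∎

## 6 MIXTURES OF POLICIES

Lemma 6 needed the decoys to be rare because a learner can test and exploit contexts individually. A mixture learner cannot do so, and against it we can make decoys common.

**Theorem 11.** *For infinitely many $N$ there is a class of $N$ policies, with uniform contexts, such that for all $T\ge N^4$ the minimax regret is $O(\sqrt T)$, while every mixture learner has worst-case regret $\Omega(\sqrt{T\ln N})$.*

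*Proof.* In (9), let $\Gamma=\mathbb F_q$ and $U=\{1,\dots,s\}\times\{0\}$, where $s=\lceil\sqrt q\rceil$. Then $N=q^2$ and $B^2\le2q^{-1/2}$, so Theorem 4 gives regret $O(\sqrt T)$.

For the lower bound, use the hard distribution with $\varphi=1/8$, so that $\lambda=\Theta(\ln N)$. Distinct regions share at most one context. Hence $X\setminus S$, and each set $S'\setminus S$ with $S'\ne S$, has at least $s-1$ elements. Signs outside $S$ have mean $-3/4$. By Hoeffding's inequality, all these sets have average sign at most $-1/2$, except with probability
$$\delta\le(N+1)e^{-(s-1)/32}=o(1/q).$$

Condition on $S$ and on signs for which this holds. The learner's mixture is chosen before the context is drawn. So in every round, its expected gain outside $S$ is at most $-\Delta/2$ times its probability of pulling outside $S$. Allowing for the exceptional signs, its total gain outside $S$ is at most
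$$-\Delta\,\mathbb EQ_{\rm out}/4+2\delta T\Delta .$$

This bound takes the place of Lemma 6, and Lemma 5 applies unchanged. As in (8), the regret is at least
$$\alpha T\Delta\,(1/4-2q\delta)=\Omega(\sqrt{T\ln N}).\qquad∎$$

## A Concentration Inequality

**Lemma 12.** *Consider at most $k$ martingales in a common filtration, each starting at $1$ and taking values in $[0,H]$. If at most two of them change in any step, their sum ever reaches $4k$ with probability at most $e^{-k/(4H)}$.*

*Proof.* Divide the martingales by $H$ to obtain $Z_i\in[0,1]$, and let
$$\Phi=\exp\Big(\tfrac14\sum_i(Z_i-Z_i^2/2)\Big).$$
In a step with increments $\delta_i$, put $y=\frac14\sum_i(1-Z_i)\delta_i$, which has conditional mean zero. At most two increments are nonzero, so $|y|\le1/2$ and $y^2\le\frac18\sum_i\delta_i^2$. The step multiplies $\Phi$ by
$$\exp\Big(y-\tfrac18\sum_i\delta_i^2\Big)\le e^{y-y^2}\le1+y .$$
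Thus $\Phi$ is a supermartingale. It starts at no more than $e^{k/(4H)}$, and it is at least $e^{k/(2H)}$ whenever $\sum_iZ_i\ge4k/H$. Ville's inequality completes the proof. ∎

## B Standard Results

- **EXP4** (Auer et al., 2002). With two actions and $N\ge2$ policies, the expected regret of EXP4 is $O(\sqrt{T\ln N})$.
- **Covering** (Haussler, 1995). Under any distribution, a binary class of VC dimension $d$ has a cover of size at most $e(d+1)(2e/\varepsilon)^d$ such that every member of the class disagrees with some member of the cover with probability at most $\varepsilon$.
- **Harris's inequality** (Harris, 1960). Increasing events $E,F$ in independent binary variables satisfy $\Pr[E\cap F]\ge\Pr[E]\Pr[F]$.
- **Ville's inequality.** A nonnegative supermartingale starting at $z$ ever reaches $a$ with probability at most $z/a$.
- **Data processing.** For laws $P,P'$ and any event $E$, $\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$.
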